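# The price of self-learning in weighted voting with dependent channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted voting of $n$ binary symmetric channels is studied when the channels are mutually dependent, their joint law is unknown, and the transmitted symbols are never revealed. The error vectors are assumed to be subgaussian and i.i.d. in time, with average reliability above 1/2 and conditional error probabilities bounded away from 0 and 1. A parameter-free procedure of perceptron type is shown to have a long-run error rate at most $e^{O(\rho)}$ times that of the best weighted vote, where $\rho$ is an isoperimetric constant of the error law. A factor $e^{\Omega(\rho)}$ is unavoidable in the worst case. For common-cause failures of bounded range, and for weakly coupled Ising and Gaussian noise, the factor does not depend on $n$.

## 1. Introduction

Von Neumann [1] made voting a tool for building reliable systems from unreliable parts. Pierce [2] added weights and proposed that a system should tune them with its own output in place of the unknown true symbol. Zuev and Ivanov [3] realized this self-learning principle in their "accelerated perceptron". For many good independent channels with reliabilities $p_i$, its limit is close to the barycentric weights $2p_i-1$, which are in general suboptimal. They name correlated channels as a main reason for abandoning the majority rule, but recommend self-learning only under independence.

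The independent case has since been studied thoroughly as the Dawid–Skene model [4, 5], where the optimal error exponent can be attained without a teacher [6]. Methods for dependent voters usually fit a model of the dependence, such as latent groups [7] or a sparse graph [8].

In the theory of self-training, Frei et al. [9] prove convergence to the Bayes rule for isotropic mixtures, in which the barycentric weights are already optimal. Wei et al. [10], following an idea of Balcan et al. [11], replace a parametric model by an expansion assumption. Their work is the closest to ours. It concerns global minimizers of a nonconvex objective, and bounds their error by a measure of separation between the classes.

Here we ask how close self-learning can come to the error probability $P^*$ of the best weighted vote when no model of the dependence is given. Since $P^*$ is exponentially small in $n$, the comparison has to be multiplicative. We assume that the error vectors are i.i.d. in time and subgaussian, that the average reliability exceeds 1/2 by a constant, and that conditional error probabilities are bounded away from 0 and 1. Every such law has a finite isoperimetric *gap constant* $\rho$. We construct one procedure whose expected number of errors in $T$ steps is at most

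$$e^{C\rho}P^*T+C\rho\, n(n+\ln T),$$

where $C$ depends only on the constants in the assumptions. The procedure knows none of these constants, nor $\rho$, and uses $O(n\log n)$ operations per symbol. We also show that every procedure must lose a factor $e^{c\rho}$ on some such law, for all $\rho$ between an absolute constant and $n$. For several standard kinds of dependence $\rho$ is bounded, so that a teacher saves at most a constant factor.

The starting point is the proof of Theorem 8 in [3], which relates the error probability to the mass on the border of a threshold function. Errors cannot be observed, but votes near the border can, and our perceptron learns from these close votes. Its correction is a gradient step for the nonconvex loss of the transductive support vector machine [12], and its progress is measured by the usual perceptron potential (cf. [13]). The main new fact is that, throughout an observable ball around the barycentric vector, the wrong corrections are compensated by right ones.

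Section 2 describes the model, and Section 3 gives examples with bounded $\rho$. The perceptron is analysed in Section 4. Section 5 removes its only parameter and proves the main theorem. Section 6 contains the lower bound.

## 2. Multichannel system with dependent errors

At step $t$ a symbol $z_t\in\{-1,1\}$ is sent through $n$ channels, and the vector $y_t=z_tx_t$ is received. The vectors $x_t\in\{-1,1\}^n$ are independent copies of a vector $x$ with unknown law $P$. The symbols form an arbitrary sequence independent of these vectors. Channel $i$ is correct when $x_i=1$, so $\mu=Ex$ is the barycentric vector with coordinates $2p_i-1$.

A *self-learning procedure* makes its decision at step $t$ from $y_1,\dots,y_t$ alone. We denote by $M_T$ its number of errors in $T$ steps. We put $\operatorname{sign}0=0$ and count the decision 0 as an error. The best weighted vote has error probability

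$$P^*=\min_{a\in\mathbb R^n}P\{(a,x)\le 0\}.$$

Random tie-breaking would not lower this value, since one of the two small perturbations of the first weight does at least as well. With a teacher, $P^*$ is attained in the long run by minimizing the number of past errors.

We use three conditions, with constants $0<\theta\le1$, $0<\varepsilon\le 1/2$ and $\sigma\ge1$.

- **(A)** $\mu_1+\dots+\mu_n\ge\theta n$.
- **(B)** For any values of the other coordinates, the conditional probability that $x_i=1$ lies in $[\varepsilon,1-\varepsilon]$.
- **(C)** $E\exp(a,x-\mu)\le\exp(\sigma^2|a|^2/2)$ for all $a$, where $|a|$ is the Euclidean norm.

By (B) and the chain rule, prescribed values of any $j$ coordinates have conditional probability at least $\varepsilon^j$ given the others. In particular $P^*\ge\varepsilon^n$. Condition (C) gives $\operatorname{Var}(a,x)\le\sigma^2|a|^2$ and

$$P\{(a,x)\le(a,\mu)-b\}\le\exp\left(-\frac{b^2}{2\sigma^2|a|^2}\right),\qquad b\ge0. \tag{1}$$

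Conversely, suppose that for every unit vector $v$ there is a number $c_v$ such that

$$P\{|(v,x)-c_v|\ge r\}\le 3e^{-r^2/\Lambda^2},\qquad r\ge0. \tag{2}$$

Then the inequality in (C) holds with $\sigma$ equal to an absolute constant times $\Lambda$ [14, Sections 2.5–2.6].

A *wedge* is a set $W=\{x:(v,x)\le b,\ (v',x)\le b'\}$, where $v,v'$ are unit vectors, possibly equal. Let $W[r]$ be the wedge obtained by replacing $b,b'$ with $b-r,b'-r$.

**Definition 1.** The law $P$ has *gap constant* $\rho$ if every wedge with $0<P(W)=e^{-L}\le1/2$ satisfies

$$P\big(W[\rho/\sqrt L]\big)\le\tfrac12P(W). \tag{3}$$

Thus a rare cluster of error patterns may not be separated from the remaining mass by a wide, nearly empty region. Any number larger than a gap constant is again one. Under (B) the value $\rho=2n\sqrt{\ln(1/\varepsilon)}$ always works, since the shift is then at least the diameter of the cube.

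**Definition 2.** For $\rho\ge\sigma$, the class $\mathcal P_n(\theta,\varepsilon,\sigma,\rho)$ consists of the laws that satisfy (A)–(C) and have gap constant $\rho$.

**Lemma 1.** *Let $P$ have gap constant $\rho\ge1$. If $P(W)\le e^{-L}\le 1/2$, then*

$$P\big(W[j\rho/\sqrt L]\big)\le2^{-j}P(W),\qquad j=0,1,2,\dots \tag{4}$$

*Moreover, (C) holds with $\sigma$ equal to an absolute constant times $\rho$.*

**Proof.** A wedge of smaller probability needs a smaller shift in (3), so (4) follows by induction.

Let $c_v$ be a median of $(v,x)$. Start from a half-space $\{(v,x)\le b\}$ with $b$ slightly below $c_v$, and shift it successively by $\rho/\sqrt{i\ln2}$, $i=1,\dots,j$. The total shift is less than $3\rho\sqrt j$, and the remaining probability is at most $2^{-j-1}$. The same holds for $-v$. This gives (2) with $\Lambda=4\rho$. □

## 3. Systems with a bounded gap constant

For $f\ge0$ let $\operatorname{Ent}f=E(f\ln f)-Ef\ln Ef$. If $f$ is a function of a random vector $\omega$, let $\operatorname{Ent}_jf$ be the same quantity computed conditionally on all coordinates except $\omega_j$. We consider vectors $\omega$ for which

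$$\operatorname{Ent}f\le\kappa\sum_jE\operatorname{Ent}_jf\qquad\text{for all bounded } f\ge0. \tag{5}$$

The next proof is a version of the standard passage from an entropy inequality to isoperimetry.

**Theorem 1.** *Let $x$ satisfy (B) and be a function of a vector $\omega$ satisfying (5). Suppose that $\omega_j$ affects only the channels in a set $I_j$, that $|I_j|\le d$, and that each channel belongs to at most $d$ of these sets. Then (3) holds for all wedges with $0<P(W)<1$, with $\rho^2=48\kappa d^2\varepsilon^{-d}$.*

**Proof.** Let $P(W)=e^{-L}$, $r=\rho/\sqrt L$, and

$$\varphi(x)=\max\{0,\ \min(r,\ b-(v,x),\ b'-(v',x))\}.$$

This function vanishes outside $W$ and equals $r$ on $W[r]$. Jensen's inequality gives

$$\operatorname{Ent}\varphi^2\ge L\,E\varphi^2\ge\rho^2P(W[r]).$$

For any $f\ge0$ with supremum $M>0$, the inequality $\ln s\le s-1$ gives

$$\operatorname{Ent}f^2\le E\Big[f^2\ln\frac{f^2}{M^2}-f^2+M^2\Big]\le E\frac{(M-f)^2(M+2f)}{M}\le3(\sup f-\inf f)^2.$$

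The squared oscillation of $\varphi$ in $\omega_j$ is at most $4d\sum_{i\in I_j}(v_i^2+v_i'^2)$. It is zero unless $x$ can be moved into $W$ by changing coordinates in $I_j$. By (B), that event has probability at most $\varepsilon^{-d}P(W)$. Hence (5) gives

$$\operatorname{Ent}\varphi^2\le24\kappa d^2\varepsilon^{-d}P(W)=\rho^2P(W)/2. \qquad\square$$

**Theorem 2.** *In each of the following systems, (B), (C) and (3) hold with constants that depend only on the indicated parameters, and not on $n$.*

1. *Common causes $(d,\varepsilon)$. The vector $x$ satisfies (B) and is a function of independent sources. Each source affects at most $d$ channels, and each channel depends on at most $d$ sources.*
2. *Ising errors $(H,\delta)$. Here $P(x)\propto\exp\big(\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j\big)$, where $J$ is symmetric with zero diagonal, $|h_i|\le H$ and $\sum_j|J_{ij}|\le\delta<1$.*
3. *Gaussian noise $(H,\delta)$. Here $y_i=\operatorname{sign}(z+g_i)$ with $g$ centred Gaussian. Given the other coordinates, $g_i$ has mean $\sum_{j\ne i}c_{ij}g_j$ and standard deviation $\tau_i\in[1/H,H]$, where $\sum_{j\ne i}|c_{ij}|\le\delta<1$.*

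**Proof.** By Theorem 1 and Lemma 1, it suffices to check (B) and (5).

1. Independent coordinates satisfy (5) with $\kappa=1$ [15, Chapter 4].

2. Take $\omega=x$. The conditional probability of $x_i=1$ is $\frac12\big(1+\tanh(h_i+\sum_jJ_{ij}x_j)\big)$, which gives (B). A change of $x_j$ alters it by at most $|J_{ij}|$, and the matrix of these bounds has spectral norm at most $\delta$. Marton [16, Theorem 2] proved that (B) and such a bound imply (5), with $\kappa$ depending only on $\varepsilon$ and $\delta$.

3. By symmetry we may write $x_i=\operatorname{sign}(1+g_i)$. Take $\omega_i=g_i/\tau_i$. The inverse covariance matrix of $\omega$ is similar to $I-(c_{ij})$, where $c_{ii}=0$, so its eigenvalues lie in $[1-\delta,1+\delta]$. A density $e^{-V}$ with $\lambda_1I\preceq\nabla^2V\preceq\lambda_2I$ satisfies (5) with $\kappa=\lambda_2/\lambda_1$ [17].

   To check (B), fix $i$ and condition on all $x_j$, $j\ne i$. Let $G$ be the largest conditional expectation among $|g_1|,\dots,|g_n|$. A normal variable with mean $b$ and standard deviation $\tau$, possibly restricted to one side of $-1$, has mean absolute value at most $|b|+1+2\tau$. Indeed, a side containing $b$ has probability at least 1/2. On the other side, the distance from $-1$ is stochastically dominated by a half-normal variable.

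   It follows that $G\le\delta G+1+2H$, so $G\le G_0=(1+2H)/(1-\delta)$. With conditional probability at least 1/2 we have $|\sum_jc_{ij}g_j|\le2G_0$. On this event both values of $x_i$ have probability bounded below in terms of $G_0$ and $H$. □

The third system is a case of the model simulated in [3]. In the second, $P(x)/P(-x)=e^{2(h,x)}$, so $P^*$ is the Bayes error among all decision rules for equiprobable symbols.

Individual reliabilities do not determine good weights in these systems. Take $m$ independent triples of channels, each with law proportional to $\exp\big(h_1x_1+\frac12(x_2+x_3+x_2x_3)\big)$, and choose $h_1>1/2$ so that all $p_i$ are equal. The barycentric and the log-odds weights then both give the majority rule.

For one triple put $\Phi(a)=Ee^{-(a,x)}$. This function is strictly convex and symmetric about $h=(h_1,\frac12,\frac12)$, which is therefore its only minimum point. We have $P^*\le\Phi(h)^m$. By Cramér's theorem the majority error is $\big(\min_\lambda\Phi(\lambda,\lambda,\lambda)\big)^{m+o(m)}$, which is exponentially larger.

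## 4. The close-vote perceptron

The algorithm has one parameter $\gamma>0$. Let $\mathbf 1=(1,\dots,1)$ and

$$m_t=\frac1t\sum_{k=1}^t\operatorname{sign}(\mathbf 1,y_k)\,y_k,\qquad B_t=\{a:\ |a-m_t|^2\le|m_t|^2-8\gamma\}.$$

If this ball is empty, put $B_t=\{0\}$. The vector $m_t$ is the normalized accelerated perceptron of [3] with the majority as its teacher. Here it serves only to confine the weights.

Start from $a_1=0$. At step $t$ the decision is $\operatorname{sign}(a_t,y_t)$, and the vote is called *close* if $|(a_t,y_t)|\le\gamma$. Put

$$a_t'=\begin{cases}a_t+\dfrac{2\gamma}{n}\operatorname{sign}(a_t,y_t)\,y_t&\text{if the vote is close,}\\[1mm] a_t&\text{otherwise,}\end{cases} \tag{6}$$

and let $a_{t+1}$ be the point of $B_t$ nearest to $a_t'$.

The weights are unchanged if each $y_t$ is replaced by $x_t$. Let $N_T$ be the number of steps $t\le T$ with $(a_t,x_t)\le\gamma$. It counts all errors and all close votes. Our first estimate needs neither (A) nor (B).

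**Theorem 3.** *Let $P$ satisfy (C), have gap constant $\rho\ge\sigma$, and have majority error $P\{(\mathbf 1,x)\le0\}\le1/4$. Let $\gamma\ge12\sigma\rho$. Let $v$ be a unit vector with $s=(v,\mu)\ge\sqrt{128\gamma}$, and put $Q=P\{(v,x)\le28\gamma/s\}$. Then, with an absolute constant $C_0$,*

$$EN_T\le QT+C_0n^2,\qquad \limsup_{T\to\infty}N_T/T\le Q\quad\text{with probability }1. \tag{7}$$

The proof uses two lemmas, both under the hypotheses of the theorem. Put $u=sv/4$, so that

$$(u,\mu)=4|u|^2,\qquad|u|^2\ge8\gamma\ge96\sigma^2,\qquad Q=P\{(u,x)\le7\gamma\}. \tag{8}$$

Let $\lambda=E\operatorname{sign}(\mathbf 1,x)$, which lies in $[1/2,1]$. Call $m_t$ *good* if $|m_t-\lambda\mu|\le2\sigma$, and let $\chi_t$ be the indicator that it is not good. Call a vector $a$ *admissible* if

$$(a,\mu)\ge|a|^2/4+2\gamma.$$

**Lemma 2.**

1. *$E\chi_t\le e^{-t/(8n)}$ for $t\ge4n$.*
2. *If $m_t$ is good, then either $B_t=\{0\}$ or every point of $B_t$ is admissible.*
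3. *If $m_t$ is good, then $u\in B_t$.*

**Proof.** 1. We have $Em_t-\lambda\mu=E[\operatorname{sign}(\mathbf 1,x)(x-\mu)]$. By the variance bound, this vector has norm at most $\sigma$. Also $E|m_t-Em_t|\le\sqrt{n/t}\le1/2$, and changing one observation moves $m_t$ by at most $2\sqrt n/t$. The bounded differences inequality [15, Theorem 6.2] shows that $|m_t-Em_t|>1$ with probability at most $e^{-t/(8n)}$. Since $\sigma\ge1$, the claim follows.

2. The ball is given by $2(a,m_t)\ge|a|^2+8\gamma$. Moreover $2\sigma|a|\le(|a|^2+16\sigma^2)/4\le(|a|^2+8\gamma)/4$. So its points satisfy

$$\lambda(a,\mu)\ge(a,m_t)-2\sigma|a|\ge|a|^2/4+2\gamma.$$

3. By (8), $2(u,m_t)\ge(u,\mu)-4\sigma|u|\ge3|u|^2\ge|u|^2+8\gamma$. □

The next lemma shows that wrong decisions cannot trap the algorithm anywhere in the admissible set.

**Lemma 3.** *Let $a$ be admissible and $q=P\{(a,x)\le\gamma\}$. Let $a'$ be obtained from $a$ by (6). Then*

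$$P\{(a,x)\le0\}\le q/4, \tag{9}$$

$$E|a'-u|^2\le|a-u|^2-\frac{4\gamma^2}{n}(q-Q). \tag{10}$$

**Proof.** The case $q=0$ is immediate, so let $q=e^{-L}$. Write $S=(a,x)$ and $U=(u,x)$. By (1),

$$L\ge\frac{(|a|^2/4+\gamma)^2}{2\sigma^2|a|^2}\ge\max\left\{\frac{|a|^2}{32\sigma^2},\ \frac{\gamma}{2\sigma^2}\right\}\ge6. \tag{11}$$

Put $r=2\rho/\sqrt L$ and $\ell=r|u|$. Then $r|a|\le2\sqrt{32}\,\sigma\rho\le\gamma$. Applying (4) with $j=2$ to the half-space $\{S\le\gamma\}$ gives (9).

For every real $b$, the wedge $\{S\le\gamma,\ U\ge b\}$ has probability at most $q$. Hence (4) also gives

$$P\{S\le0,\ U\ge b+\ell\}\le\tfrac14P\{S\le\gamma,\ U\ge b\}.$$

Integrating over $b\ge-\ell$ and writing $U_+=\max(U,0)$, we get

$$E[U_+;\,S\le0]\le\tfrac14E[U_++\ell;\,S\le\gamma]. \tag{12}$$

Let $\psi=\operatorname{sign}(S)\,1\{|S|\le\gamma\}$. Pointwise,

$$\psi U\ge U\,1\{S\le\gamma\}-2U_+\,1\{S\le0\},$$

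because there is equality for $S>0$ and the right side is $-|U|$ for $S\le0$. For any $D\ge0$ we also have $U-U_+/2\ge D/2-(D-U)_+$. Together with (12), these inequalities yield

$$E\psi U\ge\frac{D-\ell}{2}\,q-E(D-U)_+. \tag{13}$$

We claim that

$$E\psi U\ge\gamma(3q-Q). \tag{14}$$

*First case: $\ell\le\gamma$.* Take $D=7\gamma$. By (8), $EU-7\gamma\ge3|u|^2$, so (1) gives $Q\le\exp(-4|u|^2/\sigma^2)$. Then (4) gives $P\{U\le7\gamma-j\sigma\rho/2\}\le2^{-j}Q$. Summing over $j$, we obtain $E(7\gamma-U)_+\le\sigma\rho Q\le\gamma Q$. Now (14) follows from (13).

*Second case: $\ell>\gamma$.* Then $\sqrt L=2\rho|u|/\ell<|u|/(6\sigma)$, so $q\ge\exp(-|u|^2/(2\sigma^2))$. Take $D=3|u|^2=EU-|u|^2$. By (1),

$$E(D-U)_+\le\int_0^\infty\exp\left(-\frac{(|u|^2+b)^2}{2\sigma^2|u|^2}\right)db\le\sigma^2e^{-|u|^2/(2\sigma^2)}\le\sigma^2q.$$

By (11) and (8), $\ell^2\le8\sigma^2\rho^2|u|^2/\gamma\le\gamma|u|^2\le|u|^4$. So (13) gives $E\psi U\ge(|u|^2-\sigma^2)q\ge3\gamma q$, and (14) holds again.

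Finally, $a'=a+\eta\psi x$ with $\eta=2\gamma/n$. Therefore

$$|a'-u|^2-|a-u|^2=2\eta\psi(S-U)+\eta^2n\psi^2\le2\eta\big(2\gamma\,1\{S\le\gamma\}-\psi U\big).$$

Taking expectations and using (14) gives (10). □

**Proof of Theorem 3.** Put $V_t=n|a_t-u|^2/(4\gamma^2)$. Since $|a_t|\le2\sqrt n$, $|u|\le\sqrt n$ and $\gamma\ge12$, we have $0\le V_t\le n^2$. For $t\ge2$ let

$$\Delta_t=1\{(a_t,x_t)\le\gamma\}+V_{t+1}-V_t-2n^2(\chi_{t-1}+\chi_t).$$

If $\chi_{t-1}=1$, then $\Delta_t\le0$. If $\chi_{t-1}=0$, then $a_t$ is admissible by Lemma 2. When $\chi_t=0$, the ball $B_t$ contains $u$, so projection onto it does not increase the distance to $u$. When $\chi_t=1$, the term $2n^2\chi_t$ covers the effect of the projection. Thus (10) gives, in all cases,

$$E[\Delta_t\mid x_1,\dots,x_{t-1}]\le Q.$$

Sum over $n^2<t\le T$, noting that $n\ge s^2>4$. The differences of $V_t$ telescope, and $n^2\sum_{t\ge n^2}e^{-t/(8n)}$ is bounded by an absolute constant. This proves the first part of (7).

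By the Borel–Cantelli lemma, only finitely many $\chi_t$ are nonzero. The second part now follows from the strong law for bounded martingale differences. □

Theorem 3 compares the algorithm with votes that are required to win by a margin. We now remove this requirement by deleting a few of the largest weights from the best vote. Treating the largest weights separately is a familiar device for threshold functions; see, for example, [18].

**Theorem 4.** *There is $K=K(\theta,\varepsilon,\sigma)\ge1$ with the following property. If $P\in\mathcal P_n(\theta,\varepsilon,\sigma,\rho)$ and $\gamma\ge12\sigma\rho$, then (7) holds with $Q$ replaced by $\varepsilon^{-K\gamma}P^*$.*

**Proof.** Put

$$\alpha=\frac{\theta^2}{2\sigma^2},\qquad\beta=\frac{\alpha}{4\ln(1/\varepsilon)}<\frac14,\qquad l=\lceil\beta n\rceil,\qquad k=\left\lceil\frac{128\gamma}{\beta\varepsilon^2}\right\rceil.$$

Choose $K$ so large that $k\le K\gamma$, and that $n\ge K\gamma$ implies

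$$k\le l\le2\beta n,\qquad e^{-\alpha n/2}\le\varepsilon\beta.$$

If $n<K\gamma$, then $\varepsilon^{-K\gamma}P^*\ge1$ and there is nothing to prove. Let $n\ge K\gamma$. By (A) and (1),

$$P^*\le P\{(\mathbf 1,x)\le0\}\le e^{-\alpha n}\le1/4. \tag{15}$$

Let $w$ attain $P^*$, and number the channels so that $|w_1|\ge\dots\ge|w_n|$. Put $A_j=|w_1|+\dots+|w_j|>0$. Let $w^j$ be $w$ with its first $j$ coordinates replaced by zeros.

Given the other coordinates, the event that $w_ix_i=-|w_i|$ for all $i\le j$ has probability at least $\varepsilon^j$. Hence

$$P\{(w^j,x)\le A_j\}\le\varepsilon^{-j}P^*. \tag{16}$$

For $j=l$ the right side is at most $e^{-\alpha n/2}\le\varepsilon\beta$. We always have $(w^l,x)\ge A_l-A_n$, and $A_n\le A_l/\beta$. Therefore

$$(w^l,\mu)\ge A_l-\varepsilon\beta A_n\ge(1-\varepsilon)A_l.$$

By (B), $|\mu_i|\le1-2\varepsilon$. Restoring the coordinates $k+1,\dots,l$ thus gives

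$$(w^k,\mu)\ge\varepsilon A_l\ge\varepsilon A_k.$$

On the other hand, $|w^k|^2\le A_kA_n/k\le A_kA_l/(k\beta)$. Consequently

$$\frac{|w^k|^2}{(w^k,\mu)}\le\frac{A_k}{k\beta\varepsilon}\le\frac{\varepsilon A_k}{128\gamma}.$$

Take $v=w^k/|w^k|$ and $s=(v,\mu)>0$. The last two displays show that $s^2\ge128\gamma$, and that $(v,x)\le28\gamma/s$ implies $(w^k,x)\le A_k$. By (16), $Q\le\varepsilon^{-k}P^*\le\varepsilon^{-K\gamma}P^*$. It remains to apply Theorem 3. □

## 5. Self-learning with unknown constants

The proper value of $\gamma$ depends on the unknown law. We choose it by comparing several perceptrons with one another, in the spirit of Lepski's method [19]. The observed number of close votes serves as a confidence bound for the unobserved number of errors.

Run $\nu=\lceil\log_2(2n)\rceil$ copies of the perceptron on the same observations, with $\gamma=2^j$ in copy $j=1,\dots,\nu$. Let $c_j(t)$ be the number of close votes of copy $j$ in the first $t$ steps. Let $D_{jk}(t)$ be the number of these steps at which copies $j$ and $k$ made different decisions. Put

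$$R_j(t)=c_j(t)+G(t),\qquad G(t)=64n\ln(2nt).$$

Copy $j$ is *eligible* after step $t$ if

$$D_{jk}(t)\le R_j(t)+R_k(t)\qquad\text{for all }k>j.$$

Copy $\nu$ is always eligible. At step $t+1$ the *combined procedure* outputs the decision of an eligible copy with the least value of $2^jR_j(t)$. Its first decision is arbitrary. Each step takes $O(n\log n)$ operations on real numbers.

**Theorem 5.** *There is $C=C(\theta,\varepsilon,\sigma)$ such that, for all $n$, all $\rho\ge\sigma$ and all $P\in\mathcal P_n(\theta,\varepsilon,\sigma,\rho)$, the combined procedure satisfies*

$$EM_T\le e^{C\rho}P^*T+C\rho\,n(n+\ln T)\qquad\text{for every }T\ge1,$$

*and $\limsup M_T/T\le e^{C\rho}P^*$ with probability 1.*

**Proof.** Let $i$ be the least integer with $2^i\ge12\sigma\rho$, so that $2^i\le24\sigma\rho$. If $n<K2^i$, the assertion follows from $P^*\ge\varepsilon^n$. Otherwise $i\le\nu$ and (15) holds.

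Let $e_j(t)$ be the number of errors of copy $j$ in the first $t$ steps. Call $t$ *regular* if $e_j(t)\le R_j(t)$ for all $j\ge i$. We first show that there are few irregular times.

Parts 1 and 2 of Lemma 2 and inequality (9) were proved without using $v$. They therefore apply to every copy $j\ge i$. Fix such a copy, and let $\zeta_t$ be the increment of $e_j-c_j$ at step $t$. It equals $1$ if $(a_t,x_t)<-\gamma$, equals $-1$ if $0<(a_t,x_t)\le\gamma$, and is $0$ otherwise.

Put $\chi_0=0$. If $\chi_{t-1}=0$, then $a_t$ is zero or admissible. In the first case $\zeta_t=0$. In the second, (9) gives

$$E[2^{\zeta_t}\mid x_1,\dots,x_{t-1}]\le1+\frac q4-\frac12\cdot\frac{3q}4\le1.$$

So the sum $\sum_{k\le t}(1-\chi_{k-1})\zeta_k$ exceeds $G(t)/2$ with probability at most $2^{-G(t)/2}\le(2nt)^{-4}$. By Lemma 2, the sum $\sum_{k\ge1}\chi_k$ exceeds $G(t)/2$ with probability at most

$$\sum_{k>G(t)/2}e^{-k/(8n)}\le9n(2nt)^{-4}.$$

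The difference $e_j(t)-c_j(t)$ is at most the total of these two sums, and the second sum is common to all copies. Hence $t$ is irregular with probability at most $(\nu+9n)(2nt)^{-4}\le t^{-4}$. The number $Z$ of irregular times thus has $EZ\le2$.

Now let $t<T$ be regular, and let copy $j$ be chosen at step $t+1$. Copy $i$ is eligible, since $D_{ik}(t)\le e_i(t)+e_k(t)$. Therefore $R_j(t)\le2^{i-j}R_i(t)$. If $j\ge i$, then $e_j(t)\le R_j(t)$. If $j<i$, eligibility of $j$ gives

$$e_j(t)\le D_{ji}(t)+e_i(t)\le R_j(t)+2R_i(t).$$

In both cases $e_j(t)\le2^{i-j+1}R_i(T)$.

Apply this at the last regular $t<T$ after which $j$ is chosen. Copy $j$ then accounts for at most $2^{i-j+1}R_i(T)+1$ errors of the combined procedure at steps following regular times. Summing over $j$ gives

$$M_T\le2^{i+1}R_i(T)+\nu+1+Z.$$

Finally, $R_i(T)\le N_T+G(T)$, where $N_T$ refers to copy $i$. Both assertions now follow from Theorem 4. □

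**Corollary.** *For each system of Theorem 2 satisfying (A), the combined procedure makes at most $C'P^*T+C'n(n+\ln T)$ errors in expectation. The constant $C'$ depends only on $\theta$ and the parameters listed in Theorem 2. For Ising errors, the long-run error rate is thus within a constant factor of the Bayes error.*

## 6. The value of a teacher

The exponential dependence on $\rho$ in Theorem 5 cannot be avoided, even with unlimited computation.

**Theorem 6.** *There are absolute constants $\sigma_0$ and $\rho_0\ge\sigma_0$ such that, whenever $\rho_0\le\rho\le n$, the class $\mathcal P_n(1/2,1/9,\sigma_0,\rho)$ contains two laws with the following property. If the symbols are independent and equiprobable, then every self-learning procedure, possibly randomized, satisfies*

$$\limsup_{T\to\infty}EM_T/T\ge e^{\rho/1000}P^*$$

*under at least one of the two laws.*

**Proof.** Let $k=\lfloor\rho/210\rfloor\ge1$, so that $n\ge20k$. Put $X=x_1+\dots+x_k$ and $Y=x_{k+1}+\dots+x_n$, and define

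$$P_\pm(x)=Z^{-1}\big(e^{Y}+e^{2k-|Y|\pm X}\big). \tag{17}$$

The normalizing constant $Z$ is the same for both signs. The two terms give a decomposition $P_\pm=(1-\delta)P_0+\delta R_\pm$, where the channels are independent under $P_0$.

Let $\Sigma$ be the sum of $e^{-|Y|}$ over the last $n-k$ coordinates. Since $\Sigma\le2^{n-k}$ and $Z\ge2^n(\cosh1)^{n-k}$,

$$\delta=Z^{-1}e^{2k}(2\cosh1)^k\,\Sigma\le e^{2k}(\cosh1)^{2k-n}\le e^{-n/4}.$$

*1. Membership in the class.* The average of the $\mu_i$ is at least $0.95(1-\delta)\tanh1-\delta>1/2$, which gives (A). Changing one coordinate changes (17) by a factor of at most $e^2<8$, which gives (B).

Let $\mu^0$ be the mean of $P_0$, and let $v$ be a unit vector. Hoeffding's inequality for $P_0$ gives

$$P_\pm\{|(v,x-\mu^0)|\ge r\}\le2e^{-r^2/2}+\delta\,1\{r\le2\sqrt n\}\le3e^{-r^2/16}.$$

By (2), condition (C) holds with an absolute constant $\sigma_0$.

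For the gap constant, note that

$$(1-\delta)P_0\le P_\pm\le(1+e^{3k})(1-\delta)P_0.$$

If $P_\pm(W)=e^{-L}\le1/2$, then $P_0(W)\le e^{-L/2}$. Apply Theorem 1 to $P_0$ with $\kappa=d=1$ and $\varepsilon=1/9$. Each successive shift of $W$ by $30/\sqrt L$ at least halves its $P_0$-probability. After $7k$ shifts,

$$P_\pm\big(W[210k/\sqrt L]\big)\le(1+e^{3k})2^{-7k}P_\pm(W)\le\tfrac12P_\pm(W).$$

So both laws have gap constant $\rho$.

*2. The best weighted vote.* Under $P_\pm$ use the vote with score $Y\pm X$. On its error set $Y\le k$, and so $e^Y\le e^{2k-|Y|}$. The first term of (17) therefore contributes to its error probability at most

$$Z^{-1}e^{2k}2^k\,\Sigma=\delta(\cosh1)^{-k}.$$

Under $R_\pm$ the variables $X$ and $Y$ are independent. The probability that $Y=j$ is proportional to $e^{-|j|}$ times a binomial coefficient that does not increase with $|j|$. Hence $Ee^{|Y|/2}$ is at most the ratio $\sum e^{-|j|/2}/\sum e^{-|j|}$, taken over all integers of the appropriate parity. This ratio is less than 3 for either parity. Thus

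$$R_\pm\{Y\pm X\le0\}\le E_{R_\pm}e^{-(Y\pm X)/2}\le3\left(\frac{\cosh(1/2)}{\cosh1}\right)^k.$$

Both $1/\cosh1$ and $\cosh(1/2)/\cosh1$ are below $3/4$. So both laws satisfy

$$P^*\le4(3/4)^k\delta. \tag{18}$$

*3. Self-learning.* With $X$ and $Y$ now evaluated at $y$, the received vector has law

$$\tfrac12\big(P_\pm(y)+P_\pm(-y)\big)=Z^{-1}\big(\cosh Y+e^{2k-|Y|}\cosh X\big).$$

This does not depend on the sign. The past observations and the internal randomness of the procedure therefore have the same law in both cases. Given them, the current decision is a function $f(y)$.

For each $y$ there is a symbol $z\ne f(y)$. The probabilities of the pair $(y,z)$ under the two laws add up to

$$\tfrac12\big(P_+(zy)+P_-(zy)\big)\ge Z^{-1}e^{2k-|Y|}\cosh X.$$

The sum of the right side over $y$ is $\delta$. So at every step the two error probabilities add up to at least $\delta$. By (18), one of the laws has

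$$\limsup EM_T/T\ge\delta/2\ge\tfrac18(4/3)^kP^*.$$

Since $\ln(4/3)/210>1/1000$, the theorem follows for sufficiently large $\rho_0$. □

Both laws in (17) are within total variation distance $e^{-n/4}$ of a system of independent channels. Even exponentially small correlations therefore cannot replace the gap condition.

## 7. Conclusions

Under conditions (A)–(C), the gap constant measures the worst-case price of working without a teacher. The ratio of the long-run error rate to that of the best weighted vote can always be kept below $e^{O(\rho)}$ (Theorem 5). For suitable fixed constants in (A)–(C), and for $\rho_0\le\rho\le n$, it cannot always be kept below $e^{\Omega(\rho)}$ (Theorem 6). With the constants fixed, self-learning therefore attains the error exponent of the best weighted vote whenever $\rho=o(n)$, and may have to lose it when $\rho$ is proportional to $n$. For the systems of Theorem 2 only a constant factor is lost, whereas weights computed from the individual reliabilities can lose an exponential one.

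The constants are large and have not been optimized. The proofs also use symmetry between the two symbols and independence of the errors in time. Asymmetric channels and noise with memory are not covered.
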